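\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Lin}{\mathbf{L}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\Qm}{\mathscr{Q}}
\newcommand{\Rm}{\mathscr{R}}
\newcommand{\Zm}{\mathscr{Z}}
\DeclareMathOperator{\Pol}{Pol}
\DeclareMathOperator{\Clo}{Clo}
\DeclareMathOperator{\CSP}{CSP}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ar}{ar}
\DeclareMathOperator{\id}{id}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
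\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{question}[thm]{Question}
\newtheorem*{prop*}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\begin{document}
\title{The least dimension of quantum advantage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A finite relational structure $\Y$ has quantum advantage over a Hilbert space if some structure maps to $\Y$ by a quantum homomorphism over that space, but not by a classical one. This is known to happen in some finite dimension exactly when $\CSP(\Y)$ has unbounded width. We determine, for every finite $\Y$, the least complex dimension in which it happens: it is the least $k\geq 3$ such that $\Y$ has no weak near-unanimity polymorphism of arity $k$. Advantage at this threshold follows from theorems of Frembs and Zhuk; what is new is its absence below the threshold. Moreover, for fixed $\Y$ and fixed Schmidt rank below the threshold, any strategy that wins the homomorphism game with probability $1-\varepsilon$ can be rounded to an assignment satisfying a $1-O(\sqrt\varepsilon)$ fraction of the constraints.
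\end{abstract}

\section{Introduction}

The \emph{constraint satisfaction problem} of a finite relational structure $\Y$, written $\CSP(\Y)$, asks whether a given structure $\X$ has a homomorphism to $\Y$. Graph colouring and linear equations modulo a prime are standard examples. Much of the behaviour of this problem can be read off one family of symmetries of $\Y$, its \emph{weak near-unanimity} (WNU) polymorphisms. These are the homomorphisms $w:\Y^k\to\Y$ such that
\begin{align}
\label{eq_wnu}
w(y,x,\dots,x)=w(x,y,x,\dots,x)=\dots=w(x,\dots,x,y)\qquad\text{for all }x,y\in Y.
\end{align}
If $\Y$ has a WNU polymorphism of some arity $k\geq 3$, then $\CSP(\Y)$ is solvable in polynomial time, and otherwise it is NP-complete~\cite{MM08,Bul17,Zhuk20}. It has one of every arity $k\geq3$ exactly when $\CSP(\Y)$ has \emph{bounded width}, that is, when local-consistency checking solves it~\cite{BK14,ZhukStrong}.

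An instance $\X$ can also be turned into a game. Alice is asked for values satisfying one constraint, Bob is asked for the value of one of its variables, and they win if their answers agree. Without communication, classical players can win with certainty only if $\X\to\Y$. Entangled players can do so exactly when there is a \emph{quantum homomorphism} from $\X$ to $\Y$ over some finite-dimensional Hilbert space $\HH$~\cite{ABSZ17}. If this happens for some $\X\not\to\Y$, then $\Y$ \emph{has quantum advantage over $\HH$}.

Ciardo~\cite{Cia24} proved that this property depends only on the polymorphism minion of $\Y$. He deduced that there is no advantage if $\dim(\HH)\leq2$ or if $\CSP(\Y)$ has bounded width, and that there is advantage in every dimension at least $3$ if $\Y$ lies on the hard side of the CSP dichotomy. These criteria cover all graphs. For the tractable structures of unbounded width, he later showed that advantage occurs in \emph{some} finite dimension~\cite{Cia26}. The dimension measures how much entanglement the players need, so the following question remains.

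\begin{question}
\label{question_main}
Given a finite structure $\Y$, what is the least $d$ such that $\Y$ has quantum advantage over $\C^d$?
\end{question}

For linear equations modulo a prime $p$, the answer is $p$ if $p$ is odd and $4$ if $p=2$, by recent work of Frembs~\cite{Fre26}. This gives an upper bound for every structure able to simulate such equations. A matching lower bound has to turn each low-dimensional quantum homomorphism into a classical one, and in dimension at least $3$ two ways of doing so are available. The first passes to a semidefinite program~\cite{Cia24}, and works only in bounded width. The second remembers just the ranks of the projectors. It handles linear equations, but it needs a fully symmetric polymorphism of arity $d$, which for even $d$ is missing already for the two-element clique $\K_2$. In a general tractable structure, affine and non-affine parts are nested in one another, and neither method applies.

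\paragraph{Contributions}
We answer Question~\ref{question_main} for all finite structures. Let
\begin{align*}
\tau(\Y)=\min\{k\geq3:\Y\text{ has no WNU polymorphism of arity }k\},
\end{align*}
with $\tau(\Y)=\infty$ if there is no such $k$. We prove the following.

\smallskip
\noindent$(i)$ \emph{$\Y$ has no quantum advantage over any real or complex Hilbert space of dimension less than $\tau(\Y)$. If $\tau(\Y)$ is finite, $\Y$ has quantum advantage over $\C^{\tau(\Y)}$} (Theorem~\ref{thm_main}). It follows that the least complex dimension of advantage is computable and, when it exists, is $4$ or an odd prime. It also follows that $\Y$ has advantage over $\C^3$ if and only if it has no ternary WNU polymorphism.

\smallskip
\noindent$(ii)$ \emph{If $d<\tau(\Y)$, any strategy of Schmidt rank at most $d$ that loses with probability $\varepsilon$ can be rounded to an assignment violating at most a $C\sqrt\varepsilon$ fraction of the constraints} (Theorem~\ref{thm_robust}). The constant $C$ depends only on $\Y$ and $d$. The state need not be maximally entangled, and the measurements need not be projective. The square root is optimal already for $\Y=\K_2$ and $d=2$.

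\smallskip
Both results rest on a new minion $\Rm_d$, the \emph{rank minion}. It retains from a measurement the dimensions of its subspaces, together with a colouring that tells their sums apart. We show that $\Rm_d\to\Pol(\Y)$ whenever $d<\tau(\Y)$. The conditions defining such a homomorphism become trivially solvable on a finite cover on which the symmetric group $S_d$ acts, and the task is to make a solution invariant under this action. On affine quotients we can average over the group. Everywhere else, the colouring provides enough local consistency to apply absorption theory.

We do not classify advantage in each single dimension above $\tau(\Y)$. Example~\ref{ex_above} shows that the arities of WNU polymorphisms do not suffice for that.

\paragraph{Related work}
Gaps between classical and operator satisfiability were classified for Boolean CSPs in~\cite{AKS19} and studied over all finite domains in~\cite{BZ25}. Unsatisfiable linear systems with finite-dimensional operator solutions were obtained for every modulus in~\cite{Cia26,DDZ26,Fre26}; the first and third of these works build on~\cite{HJS05}. Frembs~\cite{Fre26} found all the dimensions in which such systems exist. The second half of $(i)$ is a direct combination of his theorem with Zhuk's description of the algebras lacking a WNU term of a given arity~\cite{ZhukStrong}. Our contribution is the first half of $(i)$, and $(ii)$.

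On the algebraic side, we use the absorption theory of Barto and Kozik~\cite{BK12,BK14}, as well as Kozik's $pq$-consistency and his theorem on absorbing subinstances~\cite{Koz16,Koz21}. Averaging over an affine quotient is how Zhuk finds constant tuples in symmetric relations~\cite[Lemma~4.4]{ZhukStrong}, a problem going back to~\cite{MM08}. Dimension-free reductions from nearly perfect strategies to tracial ones are given in~\cite{Vid22,Culf26}. For $(ii)$ we use an elementary substitute that is available in bounded dimension.

\section{Preliminaries}
We write $[\ell]=\{1,\dots,\ell\}$. Structures are finite, Hilbert spaces are nonzero and finite-dimensional, and $\|\cdot\|$ is the Frobenius norm.

\subsection{Minions}
A \emph{minion} $\mathscr M$ consists of non-empty sets $\mathscr M^{(\ell)}$ for $\ell\in\N$ and of \emph{minor} operations $(\cdot)_{/\pi}:\mathscr M^{(\ell)}\to\mathscr M^{(\ell')}$ for $\pi:[\ell]\to[\ell']$, compatible with identities and composition. A \emph{minion homomorphism} preserves arities and minors. We write $\mathscr M\to\mathscr N$ if one exists. The homomorphisms $\Y^\ell\to\Y$ form the \emph{polymorphism minion} $\Pol(\Y)$, in which $f_{/\pi}(z_1,\dots,z_{\ell'})=f(z_{\pi(1)},\dots,z_{\pi(\ell)})$. We do not require WNU polymorphisms to be idempotent. Thus~\eqref{eq_wnu} only equates minors of $w$, and it is preserved by minion homomorphisms.

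\begin{example}
\label{ex_linear}
For a prime $p$, let $\Lin_p$ have domain $\Z_p$ and relations $\{0\}$ and $R_b=\{(x,y,z):x+y+z=b\}$ for $b\in\Z_p$. Its polymorphisms are the maps $\sum_ia_iz_i$ with $\sum_ia_i=1$ (see~\cite[Proposition~8]{Cia26}). We identify $\Pol(\Lin_p)$ with the minion $\Zm_p$ of their coefficient vectors, where minors are formed by adding entries. A WNU has all its coefficients equal, so one of arity $k$ exists exactly when $p\nmid k$.
\end{example}

\subsection{Quantum advantage}
A \emph{quantum homomorphism} from $\X$ to $\Y$ over $\HH$ is a family of orthogonal projectors $P_{x,y}$ on $\HH$ with $\sum_{y\in Y}P_{x,y}=\id$ for each $x\in X$, subject to two conditions for every $\bx\in R^\X$. The projectors belonging to the entries of $\bx$ must commute, and $\prod_iP_{x_i,y_i}$ must vanish for all $\by\notin R^\Y$. Such a family gives a perfect strategy using a maximally entangled state of Schmidt rank $\dim(\HH)$~\cite{ABSZ17}.

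The $\ell$-ary elements of the \emph{quantum minion} $\Qm_\HH$ are the tuples $\bq=(q_1,\dots,q_\ell)$ of mutually orthogonal subspaces with sum $\HH$. The $b$-th entry of $\bq_{/\pi}$ is the sum of the $q_a$ with $\pi(a)=b$.

\begin{thm}[\cite{Cia24}]
\label{thm_ciardo}
$\Y$ has quantum advantage over $\HH$ exactly when $\Qm_\HH\not\to\Pol(\Y)$.
\end{thm}

\subsection{Algebras}
All algebras are finite and idempotent, and we use one letter for an algebra and its universe. In particular, the fibres of a homomorphism are subalgebras. The term operations of $A$ form a minion $\Clo(A)$. Let $A_\Y$ be the algebra whose operations are the idempotent polymorphisms of the core of $\Y$. There are minion homomorphisms in both directions between $\Pol(\Y)$ and $\Clo(A_\Y)$~\cite{BOP18}.

A non-empty set $B\subseteq A$ \emph{absorbs} $A$ with respect to an operation $t$ if $t(a_1,\dots,a_k)\in B$ whenever at most one $a_i$ lies outside $B$. A subalgebra is \emph{absorbing} if this holds for some term operation. An algebra is \emph{absorption-free} if it has no proper absorbing subalgebra. We use the following standard facts freely (see~\cite{BK12,Brady}). Absorption is transitive. It is preserved by images and preimages under surjective homomorphisms. Finitely many absorptions can be witnessed by a single term.

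An algebra $M$ is \emph{abelian} if the diagonal is a class of a congruence of $M^2$. It is \emph{affine} if it carries an abelian group structure such that $x-y+z$ is a term operation and every term operation has the form $\sum_ir_iz_i$, where the $r_i$ are group endomorphisms with $\sum_ir_i=\id$. A relation is \emph{subdirect} if it projects onto each factor. A subdirect binary relation is \emph{linked} if it is connected as a bipartite graph.

\begin{thm}[\cite{BK12}; \cite{HM88,BKS15}]
\label{thm_taylor}
Let $M,N$ be finite algebras in an idempotent variety with a WNU term.
\begin{enumerate}
\item[$(1)$] If $M$ and $N$ are absorption-free, the only linked subdirect subalgebra of $N\times M$ is $N\times M$.
\item[$(2)$] If $M$ is abelian, it is affine.
\end{enumerate}
\end{thm}

\section{The rank minion}
In this section we isolate the information about a measurement that our proofs use.

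\begin{defn}
For $d\in\N$, an $\ell$-ary element of the \emph{rank minion} $\Rm_d$ is a pair $(m,\kappa)$, where
\begin{itemize}
\item $m:[\ell]\to\{0,\dots,d\}$ satisfies $\sum_am(a)=d$;
\item $\kappa$ is an injective map from the non-empty subsets of $\supp(m)$ to $\N$, whose values we call \emph{colours}.
\end{itemize}
Its minor under $\pi:[\ell]\to[\ell']$ is the pair $(m',\kappa')$ given by
\begin{align*}
m'(b)=\sum_{a\in\pi^{-1}(b)}m(a),\qquad\qquad\kappa'(T)=\kappa\big(\pi^{-1}(T)\cap\supp(m)\big).
\end{align*}
\end{defn}
Since $\pi$ maps $\supp(m)$ onto $\supp(m')$, the map $\kappa'$ is well defined and injective, and minors compose as required.

\begin{prop}
\label{prop_Q_to_R}
If $\dim(\HH)=d$, then $\Qm_\HH\to\Rm_d$.
\end{prop}
\begin{proof}
Partition the self-adjoint operators on $\HH$ into countably many cells of diameter less than $1$, and number the cells. Given $\bq\in\Qm_\HH$, let $m(a)=\dim(q_a)$, and let $\kappa(T)$ be the number of the cell containing the projector onto $\sum_{a\in T}q_a$. Distinct subsets of $\supp(m)$ give projectors at distance at least $1$, so $\kappa$ is injective. The map $\bq\mapsto(m,\kappa)$ preserves minors by construction.
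\end{proof}

\section{$\Rm_d$ and weak near-unanimity}
\label{sec_core}
The purpose of this section is to prove the following result.

\begin{thm}
\label{thm_core}
If $d<\tau(\Y)$, then $\Rm_d\to\Pol(\Y)$.
\end{thm}

For an $\ell$-ary element $v=(m,\kappa)$ of $\Rm_d$, let
\begin{align*}
\Omega_v=\{\omega:[d]\to[\ell]\ :\ |\omega^{-1}(a)|=m(a)\text{ for each }a\in[\ell]\}.
\end{align*}
For a measurement, an element of $\Omega_v$ lists the outcomes along an ordered eigenbasis. If we were allowed to look at such a list, we could simply output its first entry. The proof removes the dependence on the list. For $d\leq3$ this can be done by hand.

\begin{proof}[Proof of Theorem~\ref{thm_core} for $d\leq3$]
Let $w\in\Pol(\Y)$ be a ternary WNU if $d=3$, and the first $d$-ary projection if $d\leq2$. For $v=(m,\kappa)$, let $\omega_v$ be the unique element of $\Omega_v$ for which $\kappa(\{\omega_v(i)\})$ is nondecreasing in $i$. Put $\xi(v)=w_{/\omega_v}$. Given $v'=v_{/\pi}$, we have to show that $w_{/\pi\circ\omega_v}=w_{/\omega_{v'}}$. If $\pi$ is injective on $\supp(m)$, then $\pi\circ\omega_v=\omega_{v'}$. Otherwise, these two maps are non-injective elements of $\Omega_{v'}$. For $d=2$ they are then equal, and for $d=3$ they give equal minors of $w$ by~\eqref{eq_wnu}.
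\end{proof}

For larger $d$, we need some terminology. A \emph{diagram} $D$ on a finite directed multigraph, possibly with loops, assigns a finite non-empty set $D_v$ to each node $v$ and a map $D_v\to D_{v'}$ to each edge $e:v\to v'$. We denote this map by $e$ as well. The diagram is \emph{surjective} if all its edge maps are onto. A \emph{subdiagram} is a family of non-empty subsets $B_v\subseteq D_v$ with $e(B_v)\subseteq B_{v'}$, and a \emph{solution} is a family of elements $a_v\in D_v$ with $e(a_v)=a_{v'}$. A \emph{morphism} between two diagrams on the same graph is a family of maps of sets, one for each node, that commute with the edge maps. A \emph{polymorphism} of $D$ is a morphism $D^k\to D$. In a \emph{diagram of algebras}, the $D_v$ are algebras and the edge maps are homomorphisms.

A \emph{walk} is a sequence of consecutive steps, each traversing an edge forwards or backwards. We write concatenation additively. A \emph{lift} of a walk through $v_0,\dots,v_n$ is a sequence of elements $a_i\in D_{v_i}$ such that, at each step, the edge maps the element at its tail to the element at its head. For $U\subseteq D_{v_0}$, let $U+\gamma$ be the set of last elements of the lifts of $\gamma$ that start in $U$. Thus a forward step takes an image and a backward step takes a preimage.

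We call $D$ \emph{consistent} if, for each node $v$, each $a\in D_v$, and all closed walks $\alpha,\beta$ at $v$,
\begin{align}
\label{eq_pq}
a\in\{a\}+j(\alpha+\beta)+\alpha\qquad\text{for some }j\geq0.
\end{align}
This is Kozik's $pq$-consistency~\cite{Koz21}. A consistent diagram is surjective, as one sees by letting $\alpha$ traverse an edge backwards and then forwards.

From now on, fix a finite set $V\subseteq\Rm_d$. Make it into a graph with one edge $v\to v'$ for each map $\pi$ such that $v_{/\pi}=v'$. The sets $\Omega_v$ form a diagram $\Omega$ on this graph, with edge maps $\omega\mapsto\pi\circ\omega$. The group $S_d$ acts transitively on each $\Omega_v$ by precomposition, and this action commutes with the edge maps. Hence each edge map is onto and has fibres of equal size. The next lemma is where the colours are used.

\begin{lem}
\label{lem_omega}
The diagram $\Omega$ is consistent.
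\end{lem}
\begin{proof}
Let $v=(m,\kappa)\in V$ and $\emptyset\neq U\subseteq\Omega_v$. For $a,b\in\supp(m)$, write $a\sim_Ub$ if exchanging any one occurrence of $a$ with any one occurrence of $b$ in an element of $U$ always gives an element of $U$. This is an equivalence relation. For transitivity, an exchange of $a$ and $c$ can be carried out through an occurrence of $b$:
\begin{align*}
(a,b,c)\mapsto(b,a,c)\mapsto(c,a,b)\mapsto(c,b,a).
\end{align*}
Let $\rho_U(a)$ be the colour that $\kappa$ gives to the class of $a$, and put
\begin{align*}
\widehat U=\{\rho_U\circ\omega:\omega\in U\}\subseteq\N^d.
\end{align*}

\emph{Claim 1: $U$ is determined by $v$ and $\widehat U$.} The colours occurring in $\widehat U$ are those of the classes of $\sim_U$. As $\kappa$ is injective, they determine these classes, and hence $\rho_U$. Two elements of $\Omega_v$ having the same composition with $\rho_U$ differ by a sequence of exchanges of equivalent values. Therefore $U=\{\omega\in\Omega_v:\rho_U\circ\omega\in\widehat U\}$.

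\emph{Claim 2: If $e:v\to v'$ is an edge and $U=e^{-1}(U')$, then $\widehat U=\widehat{U'}$.} Let $\pi$ be the map defining $e$. We check that $a\sim_Ub$ if and only if $\pi(a)\sim_{U'}\pi(b)$. The ``if'' part is immediate from $U=e^{-1}(U')$. For the converse, let $a\sim_Ub$, where we may assume that $\pi(a)\neq\pi(b)$. Take $\omega'\in U'$ with $\omega'(i)=\pi(a)$ and $\omega'(j)=\pi(b)$. A preimage $\omega\in\Omega_v$ of $\omega'$ can be permuted freely inside each fibre of $\omega'$, so we can choose it with $\omega(i)=a$ and $\omega(j)=b$. Then $\omega\in U$, so $\omega\circ(i\,j)\in U$, and so $\omega'\circ(i\,j)\in U'$.

Thus the classes of $\sim_U$ are the sets $\pi^{-1}(T)\cap\supp(m)$, where $T$ is a class of $\sim_{U'}$. By the definition of minors in $\Rm_d$, we get $\rho_U=\rho_{U'}\circ\pi$ on $\supp(m)$. Since $e(U)=U'$, the claim follows.

Now consider the density $|U|/|\Omega_v|$ of a set as it moves along a walk. A backward step preserves it. A forward step along $e$ increases it unless $U=e^{-1}(e(U))$, in which case it is preserved. So the density never decreases, and a step that preserves it is \emph{exact}: the set at the tail of the edge is the preimage of the set at its head.

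Take $\omega\in\Omega_v$ and closed walks $\alpha,\beta$ at $v$, and move $\{\omega\}$ along $\alpha+\beta+\alpha+\beta+\cdots$. All steps are exact from some point on. By the two claims, there is then a $j$ such that $U=\{\omega\}+j(\alpha+\beta)$ satisfies $U+\alpha=U$ and $U+\beta=U$, with all steps exact in both cases. By exactness, a lift of $\alpha$ or $\beta$ that ends in $U$ also starts in $U$. Some lift of $j(\alpha+\beta)$ starts at $\omega$ and ends in $U$. Hence $\omega\in U=U+\alpha$, which is~\eqref{eq_pq}.
\end{proof}

Consistency lets us shrink a diagram while keeping it surjective. The argument is that of Barto and Kozik~\cite{BK14,BK16}.

\begin{lem}
\label{lem_sink}
Let $D$ be a consistent diagram, and let $\mathcal F$ be a non-empty family of pairs $(v,U)$ with $\emptyset\neq U\subsetneq D_v$. Suppose that, for each $(v,U)\in\mathcal F$ and each step $\gamma$ from $v$ to $v'$, either $U+\gamma=D_{v'}$ or $(v',U+\gamma)\in\mathcal F$. Then $D$ has a surjective subdiagram $B\neq D$ such that $(v,B_v)\in\mathcal F$ whenever $B_v\neq D_v$.
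\end{lem}
\begin{proof}
The steps make $\mathcal F$ into a finite digraph. Let $\mathcal F_0$ be a strongly connected component with no outgoing arcs. If $(v,U)$ and $(v,U')$ both lie in $\mathcal F_0$, then $U'=U+\alpha$ and $U=U'+\beta$ for some closed walks $\alpha,\beta$. By~\eqref{eq_pq} we have $U\subseteq U'$, and by symmetry $U=U'$. We can therefore set $B_v=U$ if $(v,U)\in\mathcal F_0$, and $B_v=D_v$ if $v$ does not occur in $\mathcal F_0$.

For a step $\gamma$ from $v$ to $v'$, the set $B_v+\gamma$ is $B_{v'}$ or $D_{v'}$, so it contains $B_{v'}$. Applied to the two directions of an edge $e:v\to v'$, this gives $e(B_v)\supseteq B_{v'}$ and $e^{-1}(B_{v'})\supseteq B_v$. Hence $e(B_v)=B_{v'}$.
\end{proof}

The next result says that certain subdiagrams retain a solution. For idempotent operations it is due to Kozik~\cite[Theorem~7.1]{Koz16}. We need it without idempotence and with no assumption on width, and give a complete proof in Appendix~\ref{appendix}.

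\begin{prop}
\label{prop_absorb}
Let $D$ be a diagram in which every element of every $D_v$ belongs to a solution, and let $B$ be a surjective subdiagram. If $D$ has a polymorphism $t$ such that each $B_v$ absorbs $D_v$ with respect to $t_v$, then $B$ has a solution.
\end{prop}

For the rest of the section, let $\mathcal V$ be an idempotent variety with a WNU term. We record two well-known consequences of Theorem~\ref{thm_taylor} (cf.~\cite{BK14,Brady}).

\begin{lem}
\label{lem_simple}
Let $M,N\in\mathcal V$ be absorption-free, with $M$ simple.
\begin{enumerate}
\item[$(1)$] A subdirect subalgebra of $N\times M$ is either $N\times M$ or the graph of a homomorphism $N\to M$.
\item[$(2)$] Suppose that $M$ is not abelian. If $T$ is a subdirect subalgebra of $M^n$ and no projection of $T$ onto two distinct coordinates is the graph of a bijection, then $T=M^n$.
\end{enumerate}
\end{lem}
\begin{proof}
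$(1)$ The connected components of the bipartite graph induce a congruence on $M$. If it is the equality relation, the subalgebra is the graph of a homomorphism. Otherwise the subalgebra is linked, and Theorem~\ref{thm_taylor}$(1)$ applies.

$(2)$ A product of two absorption-free algebras is absorption-free. Indeed, an absorbing subalgebra projects onto the first factor, and each of its fibres absorbs the second. We now use induction on $n$, the case $n=1$ being trivial. Let $n\geq2$ and suppose that $T\neq M^n$. By induction, $T$ projects onto $M^{n-1}$ whichever coordinate is omitted. By $(1)$, each coordinate is a function of the others. The hypothesis then forces $n\geq3$.

Fixing all but three coordinates, we obtain a homomorphism $f:M^2\to M$ that is bijective in each argument. A fibre of $f$ is the graph of an automorphism $\varphi$. The diagonal is then a fibre of the homomorphism $(a,b)\mapsto f(a,\varphi(b))$, so $M$ is abelian, a contradiction.
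\end{proof}

Call a diagram $D$ of algebras in $\mathcal V$ \emph{minimal} if there is a morphism $\Omega\to D$, but there is none from $\Omega$ to a proper subdiagram consisting of subalgebras. The main step of the proof is the following.

\begin{prop}
\label{prop_minimal}
If $D$ is minimal, every simple quotient of every $D_v$ is affine.
\end{prop}
\begin{proof}
Let $S$ be the set of morphisms $\Omega\to D$. It is a subalgebra of $\prod_vD_v^{\Omega_v}$, and it is invariant under $S_d$. By transitivity, the subalgebra $\{s_v(\omega):s\in S\}$ of $D_v$ does not depend on $\omega\in\Omega_v$. These subalgebras form a subdiagram that contains the image of each $s\in S$. By minimality,
\begin{align}
\label{eq_subdirect}
\{s_v(\omega):s\in S\}=D_v\qquad\text{for all }v\in V,\ \omega\in\Omega_v.
\end{align}
Morphisms send lifts to lifts, so $D$ is consistent by~\eqref{eq_subdirect} and Lemma~\ref{lem_omega}.

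Define a diagram $\widetilde D$ whose nodes are the pairs $(v,\omega)$ with $\omega\in\Omega_v$. The set at $(v,\omega)$ is $D_v$. Each edge $e:v\to v'$ gives edges $(v,\omega)\to(v',e(\omega))$, all carrying the map $e:D_v\to D_{v'}$. The solutions of $\widetilde D$ are exactly the elements of $S$, so by~\eqref{eq_subdirect} every element of $\widetilde D$ belongs to a solution. A surjective subdiagram $B$ of $D$ gives a surjective subdiagram $\widetilde B$ of $\widetilde D$ in the same way. Proposition~\ref{prop_absorb} and minimality now yield the following.
\begin{itemize}
\item[$(*)$] If $B\neq D$ is a surjective subdiagram of subalgebras, then $\widetilde B$ does not absorb $\widetilde D$ with respect to any polymorphism of $\widetilde D$.
\end{itemize}

It follows that every $D_v$ is absorption-free. Otherwise, Lemma~\ref{lem_sink} applies to the family of all proper absorbing subalgebras of the $D_v$. One term witnesses absorption at all nodes of the resulting subdiagram, contrary to~$(*)$.

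Suppose now that some $D_v$ has a simple quotient $M$ that is not affine. Then $M$ is absorption-free, and it is not abelian by Theorem~\ref{thm_taylor}$(2)$. Let $\mathcal F$ consist of all pairs $(v,h^{-1}(c))$, where $v\in V$, $h:D_v\to M$ is a surjective homomorphism, and $c\in M$. This family is closed under backward steps. For a forward step along $e:v\to v'$, apply Lemma~\ref{lem_simple}$(1)$ to $\{(e(a),h(a)):a\in D_v\}$. It shows that $e(h^{-1}(c))$ is either $D_{v'}$ or a fibre of a surjective homomorphism $D_{v'}\to M$. Lemma~\ref{lem_sink} therefore gives a surjective subdiagram $B\neq D$ and a set $V_0\subseteq V$ such that $B_v=h_v^{-1}(c_v)$ is such a fibre for $v\in V_0$, while $B_v=D_v$ for $v\notin V_0$. We shall contradict~$(*)$ with a polymorphism that uses solutions as constants.

For each node $x=(v,\omega)$ with $v\in V_0$, define $\eta_x:S\to M$ by $\eta_x(s)=h_v(s_v(\omega))$. This homomorphism is onto by~\eqref{eq_subdirect}. Choose nodes $x_1,\dots,x_n$, one for each kernel that occurs among the $\eta_x$. A term $t$ of arity $3+r$ and elements $s^1,\dots,s^r\in S$ define a ternary polymorphism $g$ of $\widetilde D$, which acts at $(v,\omega)$ by
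\begin{align*}
\bz\mapsto t\big(\bz,s^1_v(\omega),\dots,s^r_v(\omega)\big).
\end{align*}
At a node $x=(v,\omega)$ with $v\in V_0$, it induces through $h_v$ the operation
\begin{align*}
\bar g_x:M^3\to M,\qquad\bz\mapsto t\big(\bz,\eta_x(s^1),\dots,\eta_x(s^r)\big).
\end{align*}

As $g$ ranges over all polymorphisms of this form, the tuples $(\bar g_{x_i}(\bz))_{i\in[n],\,\bz\in M^3}$ form a subalgebra $T$ of a power of $M$. The constant polymorphisms show that $T$ is subdirect. Suppose that a bijection $\varphi$ carries coordinate $(i,\bz)$ to coordinate $(i',\bz')$ in every tuple of $T$. The constant polymorphisms give $\eta_{x_{i'}}=\varphi\circ\eta_{x_i}$, so $i=i'$ and $\varphi=\id$. The three projections then give $\bz=\bz'$. By Lemma~\ref{lem_simple}$(2)$, $T$ is the full power.

We can thus choose $g$ so that each $\bar g_{x_i}$ is a majority operation, that is, it returns $c$ whenever two of its arguments equal $c$. Any other $\eta_x$ equals $\varphi\circ\eta_{x_i}$ for some $i$ and some automorphism $\varphi$ of $M$. Then $\bar g_x$ is the conjugate of $\bar g_{x_i}$ by $\varphi$, so it is a majority operation too. Hence $\widetilde B$ absorbs $\widetilde D$ with respect to $g$, contrary to~$(*)$.
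\end{proof}

It remains to rule out affine quotients, and here the bound on $d$ is used.

\begin{proof}[Proof of Theorem~\ref{thm_core} for $d\geq4$]
The algebra $A=A_\Y$ has WNU terms of arities $3,\dots,d$. Let $\mathcal V$ be the variety it generates. For a finite set $V\subseteq\Rm_d$, define a diagram $F$ of algebras in $\mathcal V$ as follows. If $v$ has arity $\ell$, then $F_v$ is the algebra of $\ell$-ary term operations of $A$, a subalgebra of $A^{A^\ell}$. The edge maps are the minor operations. By compactness, $\Rm_d\to\Clo(A)$ provided that $F$ has a solution for every finite $V$.

Sending $\omega$ to the projection onto the coordinate $\omega(1)$ gives a morphism $\Omega\to F$. Hence $F$ contains a minimal subdiagram $D$ of subalgebras. We show that each $D_v$ is a singleton, so that $D$ is a solution of $F$.

Suppose that $|D_v|>1$, and let $h:D_v\to M$ be a homomorphism onto a simple algebra. By Proposition~\ref{prop_minimal}, $M$ is affine. A WNU term of arity $k$ acts on $M$ as $r(z_1+\dots+z_k)$ with $kr=\id$, so $k$ is coprime to $|M|$. This holds for $k=3,\dots,d$. Since $d\geq4$, it follows that $d!$ is coprime to $|M|$. Choose an integer $n$ with $n\cdot d!\equiv1\pmod{|M|}$. By composing $x-y+z$ with itself, we obtain a term $t$ with variables indexed by $S_d$ that acts on $M$ as $n\sum_{\theta\in S_d}z_\theta$.

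Take a morphism $s:\Omega\to D$, and apply $t$ to the morphisms $\omega\mapsto s(\omega\circ\theta)$. The result is a morphism $s':\Omega\to D$ such that
\begin{align*}
h(s'_v(\omega))=n\sum_{\theta\in S_d}h(s_v(\omega\circ\theta)).
\end{align*}
By transitivity, this value does not depend on $\omega\in\Omega_v$. The subalgebras generated by the sets $s'_u(\Omega_u)$, for $u\in V$, form a subdiagram of $D$. Its member at $v$ lies in a single fibre of $h$, so it is a proper subdiagram. This contradicts minimality.

We conclude that $\Rm_d\to\Clo(A)\to\Pol(\Y)$.
\end{proof}

\section{Quantum advantage in bounded dimension}
We can now answer Question~\ref{question_main}.

\begin{thm}
\label{thm_main}
Let $\Y$ be a finite relational structure.
\begin{enumerate}
\item[$(1)$] $\Y$ has no quantum advantage over any real or complex $\HH$ with $\dim(\HH)<\tau(\Y)$.
\item[$(2)$] If $k\geq3$ and $\Y$ has no WNU polymorphism of arity $k$, then $\Y$ has quantum advantage over $\C^k$.
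\end{enumerate}
Hence $\tau(\Y)$ is the least $d$ such that $\Y$ has quantum advantage over $\C^d$, and it is infinite if there is no such $d$.
\end{thm}

Part $(2)$ is obtained from the following two known results.

\begin{thm}[{\cite[Lemma~4.5]{ZhukStrong}}]
\label{thm_zhuk}
Let $A$ be a finite idempotent algebra with no WNU term of arity $k$, where $k\geq3$. Then some subalgebra of $A$ has a quotient $M$ with $|M|>1$ such that either all operations of $M$ are projections, or $M$ is affine over a group $\Z_p^s$ for a prime $p$ dividing $k$.
\end{thm}

\begin{thm}[{\cite[Theorems~2 and~6]{Fre26}}]
\label{thm_frembs}
Let $k\geq3$ and let $p$ be a prime dividing $k$. No map from the lines of $\C^k$ to $\Z_p$ has sum $1$ on every set of $k$ mutually orthogonal lines.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
If $d=\dim(\HH)<\tau(\Y)$, then $\Qm_\HH\to\Rm_d\to\Pol(\Y)$ by Proposition~\ref{prop_Q_to_R} and Theorem~\ref{thm_core}. Part $(1)$ follows from Theorem~\ref{thm_ciardo}.

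For $(2)$, apply Theorem~\ref{thm_zhuk} to $A_\Y$. We have $\Pol(\Y)\to\Clo(A_\Y)\to\Clo(M)$, and we claim that $\Clo(M)\to\Zm_p$ for a prime $p$ dividing $k$. If all operations of $M$ are projections, take any such $p$ and send projections to unit vectors. In the affine case, choose a $\Z_p$-linear functional $\lambda$ on the endomorphisms of $\Z_p^s$ with $\lambda(\id)=1$, and send $\sum_ir_iz_i$ to $(\lambda(r_i))_i$.

If $\Y$ had no advantage over $\C^k$, Theorem~\ref{thm_ciardo} would thus give a homomorphism $\xi:\Qm_{\C^k}\to\Zm_p$. For a line $u$, let $f(u)$ be the first entry of $\xi(u,u^\perp)$. For mutually orthogonal lines $u_1,\dots,u_k$, preservation of minors gives $\xi(u_1,\dots,u_k)=(f(u_1),\dots,f(u_k))$. The entries of this vector sum to $1$, contrary to Theorem~\ref{thm_frembs}.
\end{proof}

Since $\tau(\Y)\geq3$ always, and $\tau(\Y)=\infty$ in bounded width, part $(1)$ contains both criteria of~\cite{Cia24} for a structure to have no advantage.

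\begin{cor}
A finite structure $\Y$ has quantum advantage over $\C^3$ if and only if it has no ternary WNU polymorphism. If $\Y$ has advantage in some complex dimension, the least one is $3$, $4$, or a prime at most $|Y|$. In particular, it can be computed from $\Y$.
\end{cor}
\begin{proof}
The first statement is immediate from Theorem~\ref{thm_main}. For the second, apply Theorem~\ref{thm_zhuk} to $A_\Y$ with $k=\tau(\Y)$. If all operations of $M$ are projections, there is no ternary WNU, so $k=3$. Otherwise $p\leq|M|\leq|Y|$, and $\Pol(\Y)\to\Zm_p$ excludes WNUs of every arity divisible by $p$. So $k$ is the least multiple of $p$ that is at least $3$. To compute $\tau(\Y)$, it is therefore enough to test the arities up to $\max(4,|Y|)$.
\end{proof}

The structures $\Lin_p$ show that $4$ and every odd prime occur. We end the section by showing that the WNU arities do not determine what happens in a given dimension above the threshold.

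\begin{example}
\label{ex_above}
Let $p$ be an odd prime. If $p\nmid d$, then $\Lin_p$ has no advantage over $\C^d$, since $\bq\mapsto(\dim(q_i)/d)_i$ is a homomorphism $\Qm_{\C^d}\to\Zm_p$. Let $\Lin_p^\bot$ have domain $\Z_p\cup\{\bot\}$ and relations $\{0\}$, $\{0,\bot\}$, $R_b\cup\{(\bot,\bot,\bot)\}$ for $b\in\Z_p$, and
\begin{align*}
O=\{(x,y,z):z=\bot\text{ if and only if }x=y=\bot\}.
\end{align*}
This structure has WNU polymorphisms of the same arities $k\geq3$ as $\Lin_p$. Indeed, its polymorphisms preserve $\Z_p=\{x:(x,x,0)\in O\}$, so they restrict to polymorphisms of $\Lin_p$. Conversely, for $p\nmid k$, we get a WNU by returning the average of the arguments if none is $\bot$, and otherwise the first argument different from $\bot$, or $\bot$ if there is none.

However, $\Lin_p^\bot$ has advantage over $\C^d$ for every $d\geq p$. Suppose that $\xi:\Qm_{\C^d}\to\Pol(\Lin_p^\bot)$ is a homomorphism, and call a subspace $u$ \emph{active} if $\xi(u,u^\perp)(0,\bot)\neq\bot$. The whole space is active, because $\{0\}$ is preserved. The tuples $(0,\bot,0)$, $(\bot,0,0)$, $(\bot,\bot,\bot)$ of $O$ show that an orthogonal sum of two subspaces is active exactly when at least one summand is. So some line is active, and so is any subspace $u$ of dimension $p$ containing it. For $\bq\in\Qm_u^{(\ell)}$ and $\bz\in\Z_p^\ell$, the value $\xi(\bq,u^\perp)(\bz,\bot)$ lies in $\Z_p$, by the tuples $(z_i,z_i,0)$ and $(\bot,\bot,\bot)$ of $O$. As a function of $\bz$, it is a polymorphism of $\Lin_p$. This gives $\Qm_u\to\Pol(\Lin_p)$, contrary to Theorems~\ref{thm_ciardo} and~\ref{thm_main}$(2)$.
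\end{example}

\section{Quantum advantage and imperfect strategies}
So far the players had to win with certainty. We now show that, below the threshold, nearly perfect strategies exist only for nearly satisfiable instances.

A \emph{constraint} of $\X$ is a pair $c=(R,\bx)$ with $\bx\in R^\X$. Let $\mu$ be a probability distribution on the constraints. In the \emph{$(\X,\mu)$-game}, the verifier draws $c=(R,\bx)$ from $\mu$ and draws $i\in[\ar(R)]$ uniformly. Alice receives $c$ and answers with some $\by\in R^\Y$. Bob receives $x_i$ and answers with some $y\in Y$. They win if $y_i=y$. A \emph{strategy} consists of a bipartite pure state and, for each question, a POVM on the space of the player who receives it. Here a POVM is a family of positive semidefinite operators, indexed by the answers, with sum $\id$.

\begin{thm}
\label{thm_robust}
Let $d<\tau(\Y)$. There is a constant $C$, depending only on $\Y$ and $d$, with the following property. If a strategy whose state has Schmidt rank at most $d$ wins the $(\X,\mu)$-game with probability $1-\varepsilon$, then there is a map $X\to Y$ whose violated constraints have total $\mu$-weight at most $C\sqrt\varepsilon$.
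\end{thm}

By convexity, the same holds for mixed states if one player's space has dimension at most $d$. For $d\geq\tau(\Y)$ the conclusion fails even at $\varepsilon=0$, by Theorem~\ref{thm_main}$(2)$.

We first cut off the small Schmidt coefficients at a gap. We then repeat the construction of Proposition~\ref{prop_Q_to_R} with random cells, so that nearby operators are likely to get the same colour.

Write the state as $\sum_{j\in[n]}\lambda_je_j\otimes e_j$, where $n\leq d$ and $\lambda_1\geq\dots\geq\lambda_n>0$. Let $\Lambda$ be the diagonal matrix of the $\lambda_j$. Compress all operators to the supports of the state and transpose Bob's. Two answers with operators $E$ and $F$ then occur together with probability $\tr(E\Lambda F\Lambda)$. Put $\lambda_{n+1}=0$, and let $r$ be the least index with $\lambda_{r+1}\leq\lambda_r/2$. Since $\lambda_1\geq d^{-1/2}$, we have $\lambda_r\geq2^{-d}d^{-1/2}$. We write $\overline E$ for the top-left $r\times r$ block of a matrix $E$; taking these blocks turns a POVM into a POVM on $\C^r$. The failure of a POVM $E=(E_a)_a$ to be projective is measured by
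\begin{align*}
\iota(E)=\sum_a\tr(E_a-E_a^2)=\sum_{a\neq b}\tr(E_aE_b).
\end{align*}

\begin{lem}
\label{lem_truncate}
Let $(E_y)_y$ and $(F_y)_y$ be POVMs on $\C^n$, and let $\delta=1-\sum_y\tr(E_y\Lambda F_y\Lambda)$. Then
\begin{align*}
\sum_y\|\overline E_y-\overline F_y\|^2\leq2\lambda_r^{-2}\delta\qquad\text{and}\qquad\iota(\overline E)\leq18\lambda_r^{-4}\delta.
\end{align*}
\end{lem}
\begin{proof}
Put $Z_y=E_y\Lambda-\Lambda F_y$. Expanding the norms and using $\tr(\Lambda^2)=1$, we find
\begin{align}
\label{eq_energy}
\sum_y\|Z_y\|^2+\sum_y\tr\big((E_y-E_y^2)\Lambda^2\big)+\sum_y\tr\big((F_y-F_y^2)\Lambda^2\big)=2\delta,
\end{align}
where all summands are nonnegative. The $(j,k)$ entry of $Z_y+Z_y^*$ is $(\lambda_j+\lambda_k)(E_y-F_y)_{jk}$. Hence $\|\overline E_y-\overline F_y\|\leq\|Z_y\|/\lambda_r$, which gives the first bound.

Next, $Z_y\Lambda-\Lambda Z_y^*=E_y\Lambda^2-\Lambda^2E_y$ has norm at most $2\|Z_y\|$, and its $(j,k)$ entry is $(\lambda_k^2-\lambda_j^2)(E_y)_{jk}$. For $j\leq r<k$ we have $\lambda_j^2-\lambda_k^2\geq\frac34\lambda_r^2$. So the top-right $r\times(n-r)$ block $E_y'$ of $E_y$ has norm at most $3\lambda_r^{-2}\|Z_y\|$. The top-left block of $E_y^2$ is $(\overline E_y)^2+E_y'(E_y')^*$. Therefore
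\begin{align*}
\tr\big(\overline E_y-(\overline E_y)^2\big)=\tr\big(\overline{E_y-E_y^2}\big)+\|E_y'\|^2\leq\lambda_r^{-2}\tr\big((E_y-E_y^2)\Lambda^2\big)+9\lambda_r^{-4}\|Z_y\|^2.
\end{align*}
Summing over $y$ and using~\eqref{eq_energy} gives the second bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_robust}]
Implied constants depend only on $\Y$ and $d$. Let $E^c$ and $F^x$ be the POVMs of Alice and Bob, truncated to $\C^r$. For a set $T$ of answers, write $E_T=\sum_{a\in T}E_a$. Given a constraint $c=(R,\bx)$, let $\varepsilon_c$ be the probability of losing when $c$ is drawn, and let $\pi_i:R^\Y\to Y$ be the $i$-th projection. We apply Lemma~\ref{lem_truncate} to the $i$-th marginal of Alice's original POVM and to Bob's original POVM for $x_i$, for which $\delta\leq\ar(R)\varepsilon_c$. This gives
\begin{align}
\label{eq_close}
\big\|E^c_{\pi_i^{-1}(y)}-F^{x_i}_y\big\|=O(\sqrt{\varepsilon_c})\quad\text{for all }i,y,\qquad\qquad\iota(E^c)=O(\varepsilon_c).
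\end{align}
For the second estimate, note that two distinct tuples differ in some position. Hence $\iota(E^c)$ is at most the sum of the values of $\iota$ on the marginals of $E^c$.

Identify the Hermitian $r\times r$ matrices isometrically with $\R^{r^2}$. Tile this space by a grid of numbered half-open cubes of side $1/(4r^2)$, and shift the grid uniformly at random. Each cube has diameter $1/(4r)$, and two matrices at distance $\eta$ fall in different cubes with probability $O(\eta)$. The \emph{reading} of a POVM $E$ on $\C^r$ is the following pair $(m,\kappa)$. The number $m(a)$ is the integer nearest to $\tr(E_a)$, with ties rounded down. For $\emptyset\neq T\subseteq\supp(m)$, the colour $\kappa(T)$ is the number of the cube containing $E_T$.

We claim that the reading lies in $\Rm_r$ whenever $\iota(E)\leq1/8$. Each eigenvalue $\theta\in[0,1]$ of $E_a$ is within $2(\theta-\theta^2)$ of an integer, so
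\begin{align}
\label{eq_traces}
\sum_a|m(a)-\tr(E_a)|\leq2\iota(E).
\end{align}
In particular, $\sum_am(a)=r$. If $T,T'\subseteq\supp(m)$ and $a\in T\setminus T'$, then
\begin{align*}
\tr\big(E_a(E_T-E_{T'})\big)\geq\tr(E_a)-2\tr(E_a-E_a^2)\geq1-4\iota(E)\geq\tfrac12.
\end{align*}
As $\|E_a\|\leq\sqrt r$, we get $\|E_T-E_{T'}\|\geq1/(2\sqrt r)>1/(4r)$. So $\kappa$ is injective, which proves the claim.

Since $r\leq d<\tau(\Y)$, Theorem~\ref{thm_core} provides a homomorphism $\xi:\Rm_r\to\Pol(\Y)$. Fix enumerations of $Y$ and of each $R^\Y$, and let $v_c$ and $v_x$ be the readings of $E^c$ and $F^x$. If $v_x\in\Rm_r$, let $f(x)$ be the value of the $|Y|$-ary operation $\xi(v_x)$ on the list of all elements of $Y$. Otherwise, let $f(x)$ be a fixed element of $Y$.

Consider a constraint $c=(R,\bx)$ with $\varepsilon_c\leq\varepsilon_0$, where $\varepsilon_0>0$ is a small enough constant. Then $v_c=(m,\kappa)$ lies in $\Rm_r$. By~\eqref{eq_close} and~\eqref{eq_traces}, $\tr(F_y^{x_i})$ differs from $\sum_{\by\in\pi_i^{-1}(y)}m(\by)$ by less than $1/2$. Hence $v_{x_i}$ and $(v_c)_{/\pi_i}$ have the same first component. If $m(\by)=0$, then $\|E^c_\by\|\leq\tr(E^c_\by)=O(\varepsilon_c)$ by~\eqref{eq_traces}. So, for every $T\subseteq Y$,
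\begin{align*}
\big\|E^c_{\pi_i^{-1}(T)\cap\supp(m)}-F^{x_i}_T\big\|=O(\sqrt{\varepsilon_c}).
\end{align*}
By a union bound over $i$ and $T$, with probability $1-O(\sqrt{\varepsilon_c})$ we have $v_{x_i}=(v_c)_{/\pi_i}$ for all $i$. In that event, $f(\bx)$ is the result of applying the polymorphism $\xi(v_c)$ to the list of all tuples of $R^\Y$, and so $f(\bx)\in R^\Y$.

Thus $f$ violates $c$ with probability $O(\sqrt{\varepsilon_c})$. After enlarging the constant, this also holds trivially when $\varepsilon_c>\varepsilon_0$. By Jensen's inequality, the expected weight of the violated constraints is $O\big(\sum_c\mu(c)\sqrt{\varepsilon_c}\big)=O(\sqrt\varepsilon)$, and some shift of the grid attains this bound.
\end{proof}

\begin{rem}
The odd cycle game of~\cite{CHTW04} shows that the square root is optimal for $\Y=\K_2$ and $d=2$. Let $\X$ be the cycle on $\Z_n$ with $n$ odd, and let $\mu$ be uniform. Every assignment violates at least a $1/n$ fraction of the edges. Let the players share a maximally entangled pair of qubits. On the vertex $x$, Bob measures in the standard basis rotated by $x$ times the angle $\frac\pi2-\frac\pi{2n}$. On the edge $(x,x')$, Alice measures in the basis of $x$, assigns the outcome to $x$, and assigns the other value to $x'$. They lose with probability $\frac12\sin^2\frac\pi{2n}=O(n^{-2})$.
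\end{rem}

{\small
\begin{thebibliography}{99}
\bibitem{ABSZ17} S.~Abramsky, R.~S. Barbosa, N.~de Silva, and O.~Zapata. The quantum monad on relational structures. In \emph{Proc. MFCS}, 2017.
\bibitem{AKS19} A.~Atserias, P.~G. Kolaitis, and S.~Severini. Generalized satisfiability problems via operator assignments. \emph{J. Comput. Syst. Sci.}, 105:171--198, 2019.
\bibitem{BK12} L.~Barto and M.~Kozik. Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. \emph{Log. Methods Comput. Sci.}, 8(1), 2012.
\bibitem{BK14} L.~Barto and M.~Kozik. Constraint satisfaction problems solvable by local consistency methods. \emph{J. ACM}, 61(1), 2014.
\bibitem{BK16} L.~Barto and M.~Kozik. Robustly solvable constraint satisfaction problems. \emph{SIAM J. Comput.}, 45(4):1646--1669, 2016.
\bibitem{BKS15} L.~Barto, M.~Kozik, and D.~Stanovsk\'y. Mal'tsev conditions, lack of absorption, and solvability. \emph{Algebra Universalis}, 74, 2015.
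\bibitem{BKW12} L.~Barto, M.~Kozik, and R.~Willard. Near unanimity constraints have bounded pathwidth duality. In \emph{Proc. LICS}, 2012.
\bibitem{BOP18} L.~Barto, J.~Opr\v{s}al, and M.~Pinsker. The wonderland of reflections. \emph{Israel J. Math.}, 223(1):363--398, 2018.
\bibitem{Brady} Z.~Brady. Notes on CSPs and polymorphisms. arXiv:2210.07383.
\bibitem{Bul17} A.~A. Bulatov. A dichotomy theorem for nonuniform CSPs. In \emph{Proc. FOCS}, 2017.
\bibitem{BZ25} A.~A. Bulatov and S.~\v{Z}ivn\'y. Satisfiability of commutative vs.\ non-commutative CSPs. In \emph{Proc. ICALP}, 2025.
\bibitem{Cia24} L.~Ciardo. Quantum advantage and CSP complexity. In \emph{Proc. LICS}, 2024. arXiv:2404.13186.
\bibitem{Cia26} L.~Ciardo. Linear equations mod $n$ are pseudo-telepathic. arXiv:2609.14632, 2026.
\bibitem{CHTW04} R.~Cleve, P.~H{\o}yer, B.~Toner, and J.~Watrous. Consequences and limits of nonlocal strategies. In \emph{Proc. CCC}, 2004.
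\bibitem{Culf26} E.~Culf. Almost perfect strategies for projection games are approximately tracial. arXiv:2603.14746, 2026.
\bibitem{DDZ26} J.~van Dobben de Bruyn, R.~van Dobben de Bruyn, and P.~Zeman. Mermin--Peres magic rectangles modulo odd primes. arXiv:2609.20746, 2026.
\bibitem{Fre26} M.~Frembs. A complete classification of the existence of finite-dimensional quantum solutions to inconsistent linear constraint systems. arXiv:2609.16490, 2026.
\bibitem{HJS05} J.~Harding, E.~Jager, and D.~Smith. Group-valued measures on the lattice of closed subspaces of a Hilbert space. \emph{Int. J. Theor. Phys.}, 44(5):539--548, 2005.
\bibitem{HM88} D.~Hobby and R.~McKenzie. \emph{The Structure of Finite Algebras}. American Mathematical Society, 1988.
\bibitem{Koz16} M.~Kozik. Weaker consistency notions for all the CSPs of bounded width. arXiv:1605.00565, 2016.
\bibitem{Koz21} M.~Kozik. Solving CSPs using weak local consistency. \emph{SIAM J. Comput.}, 50(4), 2021.
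\bibitem{MM08} M.~Mar\'oti and R.~McKenzie. Existence theorems for weakly symmetric operations. \emph{Algebra Universalis}, 59, 2008.
\bibitem{Vid22} T.~Vidick. Almost synchronous quantum correlations. \emph{J. Math. Phys.}, 63, 2022.
\bibitem{Zhuk20} D.~Zhuk. A proof of the CSP dichotomy conjecture. \emph{J. ACM}, 67(5), 2020.
\bibitem{ZhukStrong} D.~Zhuk. Strong subalgebras and the constraint satisfaction problem. arXiv:2005.00593, 2020.
\end{thebibliography}
}

\appendix
\section{Omitted proofs}
\label{appendix}

\begin{prop*}[Proposition~\ref{prop_absorb} restated]
Let $D$ be a diagram in which every element of every $D_v$ belongs to a solution, and let $B$ be a surjective subdiagram. If $D$ has a polymorphism $t$ such that each $B_v$ absorbs $D_v$ with respect to $t_v$, then $B$ has a solution.
\end{prop*}

The proof uses the binary case of a theorem of Barto, Kozik, and Willard. We include the standard argument (see~\cite{Brady}).

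\begin{lem}[\cite{BKW12}]
\label{lem_loop}
Let $N$ be a finite idempotent algebra with a $k$-ary term $t$, and let $R$ be a subalgebra of $N^2$ that contains a directed cycle. Suppose that $t(r_1,\dots,r_k)\in R$ whenever one $r_i$ lies on the diagonal of $N^2$ and the others lie in $R$. Then $R$ meets the diagonal.
\end{lem}
\begin{proof}
We use induction on $|N|$. Let $c$ lie on a directed cycle of length $n$. For $i\in[k]$, consider the sequence that goes round the cycle $i$ times, stays at $c$ for one step, and goes round $k-i$ more times. The $k$ sequences pause at different steps. Applying $t$ to them gives a closed directed walk of length $kn+1$ at $c$. So there are closed directed walks at $c$ of every large length.

Let $N_j$ be the subalgebra of elements reached from $c$ in exactly $j$ steps, and let $N_\infty=\bigcup_{j\geq0}N_j$. Then $N_j=N_\infty$ for all large $j$. If $N_\infty=\{c\}$, then $(c,c)\in R$. Otherwise, take the largest $j$ with $N_j\neq N_\infty$. Since $N_j\subsetneq N_{j+1}$, each element of $N_j$ has an in-neighbour in $N_j$. So $R\cap N_j^2$ contains a directed cycle, and the induction hypothesis applies to $N_j$.
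\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_absorb}]
We first make $t$ idempotent. The morphism $g:D\to D$ given by $g(a)=t(a,\dots,a)$ maps $B$ into $B$. Choose $n\geq1$ with $g^{2n}=g^n$. The hypotheses still hold for $g^n(D)$, its subdiagram $g^n(B)\subseteq B$, and the polymorphism $g^{2n-1}\circ t$, which is idempotent on $g^n(D)$. So we may assume that each $(D_v;t_v)$ is an idempotent algebra. We may also assume that $B$ is inclusion-minimal among the surjective subdiagrams of absorbing subalgebras. From now on, $t$ denotes a term, of arity $k$, that witnesses all these absorptions.

\emph{Step 1: $B$ is consistent.} We begin with a splicing argument from~\cite{BK14}. Let $a,b\in B_v$. Let $\gamma_1,\gamma_2,\delta$ be closed walks at $v$ such that $\gamma_1+\delta=\delta+\gamma_2$ and $\gamma_1$ is at least as long as $\delta$. Suppose that $\gamma_1$ has a lift in $B$ from $a$ to $a$, that $\gamma_2$ has a lift in $B$ from $b$ to $b$, and that $\delta$ has a lift in $D$ from $a$ to $b$. Then
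\begin{align}
\label{eq_splice}
k\gamma_1+\delta\text{ has a lift in $B$ from $a$ to $b$.}
\end{align}
Indeed, for each $i\in[k]$ this walk equals $i\gamma_1+\delta+(k-i)\gamma_2$. So it has a lift from $a$ to $b$ that can leave $B$ only in the interior of that copy of $\delta$. These interiors are disjoint for distinct $i$, and applying $t$ to the $k$ lifts proves~\eqref{eq_splice}.

Fix a closed walk $\gamma$ at $v$. Let $G_D$ and $G_B$ be the digraphs on $D_v$ and $B_v$ whose arcs go from the first to the last element of a lift of $\gamma$ in $D$ and in $B$, respectively. We claim that reachability in $G_D$ is symmetric. Let $U$ be the set of elements reachable from a given element, including itself. Let $U=U_0,U_1,\dots,U_l\subseteq U$ be the sets obtained by moving $U$ along $\gamma$, and let $\Sigma_i$ be the set of solutions whose value at the $i$-th node of $\gamma$ lies in $U_i$. Then $\Sigma_0\subseteq\dots\subseteq\Sigma_l\subseteq\Sigma_0$, so these sets coincide. Since every element belongs to a solution, at each step the set at the tail is the preimage of the set at the head. Hence no arc of $G_D$ enters $U$ from outside, which proves the claim.

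Next, every $a\in B_v$ lies on a directed cycle of $G_B$. As $B$ is surjective, each vertex of $G_B$ has an in-neighbour and an out-neighbour. So there are vertices $a'$ and $a''$ on directed cycles of $G_B$ such that $a'$ reaches $a$ and $a$ reaches $a''$ in $G_B$. By the claim, $a''$ reaches $a'$ in $G_D$. Apply~\eqref{eq_splice} to $a''$ and $a'$, with $\delta$ and $\gamma_1=\gamma_2$ suitable multiples of $\gamma$. We find that $a''$ reaches $a'$ in $G_B$ by a walk of positive length, which closes a cycle through $a$.

Finally, take $a\in B_v$ and closed walks $\alpha,\beta$ at $v$. By the previous paragraph, there is $j\geq1$ such that $\gamma_1=j(\alpha+\beta)$ and $\gamma_2=j(\beta+\alpha)$ both have lifts in $B$ from $a$ to $a$. A solution through $a$ gives a lift of $\delta=\alpha$ in $D$ from $a$ to $a$. Now~\eqref{eq_splice} yields~\eqref{eq_pq} for $B$.

\emph{Step 2: Each $B_v$ is absorption-free.} Otherwise, by Step~1 we could apply Lemma~\ref{lem_sink} to the family of proper absorbing subalgebras of the $B_v$. Since absorption is transitive, the resulting subdiagram would contradict the minimality of $B$.

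\emph{Step 3: $B$ has a solution.} Let $P$ be the set of morphisms $B\to B$. It contains the identity, and it is closed under composition and under pointwise application of the operations. Each solution of $D$ defines a constant morphism $B\to D$. By absorption, applying $t$ to one such morphism and to $k-1$ elements of $P$, in any order, gives an element of $P$.

Fix $v$ and $a,b\in B_v$, and let $R=\{(f_v(a),f_v(b)):f\in P\}$, a subalgebra of $B_v^2$. Every element of $B_v$ belongs to a solution of $D$, so $R$ satisfies the condition on $t$ in Lemma~\ref{lem_loop}. In particular, both projections of $R$ absorb $B_v$, and by Step~2 they equal $B_v$. Thus $R$ contains a directed cycle, and Lemma~\ref{lem_loop} gives an $f\in P$ with $f_v(a)=f_v(b)$.

So any two elements at any node can be merged by an element of $P$. Choose $f\in P$ minimising $\sum_v|f_v(B_v)|$. As $P$ is closed under composition, each $f_v$ is constant. The values of $f$ form a solution of $B$.
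\end{proof}

\end{document}
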